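\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assume}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\TReg}{\mathrm{TReg}}
\newcommand{\xo}[1]{x^{\mathrm{opt},#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Time-Varying Multi-Objective Optimization:\\
Optimal Per-Objective Regret Requires Revisiting the Past}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weighted sum of slowly drifting convex objectives can be tracked with small
regret. We ask whether each objective separately can do as well as it would at
the moving minimizer of that sum. Suppose that $n$ smooth objectives change by at
most $e$ per round, and that $K$ gradient evaluations are allowed in each of $T$
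rounds. Under strong convexity, an algorithm that evaluates only the current
objectives, or is deterministic, can be forced to give some objective regret
$2^{-O(K)}\sqrt e\,T$. In contrast, a randomized algorithm that re-solves a few
past rounds gives all objectives regret $O(\log n+eT)$, with one evaluation per
round. Without strong convexity, for randomly perturbed weights and
$e\le K^{-2}$, the optimal long-run regret per round is of order $(e/K)^{1/3}$
without access to past objectives and $(e/K)^{2/3}$ with it.
\end{abstract}

\noindent\textbf{Keywords:} Time-varying $\cdot$ Multi-objective $\cdot$
Tradeoff regret $\cdot$ Lower bounds $\cdot$ Multilevel Monte Carlo

\section{Introduction and Preliminaries}

Systems that act on streaming data often answer to several criteria. A grid
operator, for instance, balances cost against emissions while the load changes.
A common practice is to agree on priorities $\alpha_i$ for the objectives
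$\phi_{i,t}$ and to follow the minimizer $\xo t$ of
$\sum_i\alpha_i\phi_{i,t}$ as closely as the computing budget allows. The usual
guarantees concern this sum. Whoever is responsible for emissions needs something
else: total emissions should not be much larger than they would have been at the
agreed points $\xo t$.

Shafiei and Marecek \cite{SM} proposed to grade algorithms by such per-objective
regrets. They consider objectives that change by at most $e$ per round, and an
algorithm that takes a fixed number of averaged proximal-gradient steps in each
round. Their main theorem states that
\begin{equation}\label{eq:claim}
\sum_{t=1}^T\bigl[\phi_{i,t}(x^t)-\phi_{i,t}(\xo t)\bigr]
\le\frac1{\alpha_i}\Bigl[C_T+4(T-1)e+\|x^1-\xo1\|^2+W_T\Bigr],
\end{equation}
where $C_T=|\phi_1(x^1)-\phi_1(\xo T)|$, $\phi_1$ is the weighted sum of the first
round, and $W_T=\sum_t\|\xo{t+1}-\xo t\|^2$. The bracket is their bound for the
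weighted sum. However, such a bound cannot simply be divided by $\alpha_i$,
because the regrets of the other objectives may be negative. Missing an interior
minimizer by a distance $d$ costs the sum $O(d^2)$, but it can transfer an amount
of order $d$ from one objective to another.

We ask whether \emph{any} algorithm with a bounded budget gives every objective
the regret that is attainable for the weighted sum. The answer depends on
\emph{replay}, by which we mean spending part of the budget on objectives from
earlier rounds. We prove the following.
\begin{itemize}
\item Without replay the answer is no. No first-order algorithm with a fixed
budget satisfies \eqref{eq:claim}, even for two well-conditioned objectives.
Deterministic algorithms fail even with replay.
\item With replay and randomization the answer is yes, and the factor
$1/\alpha_i$ is unnecessary.
\item For convex objectives, with priorities perturbed by noise of width
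$\sigma$, we determine the optimal long-run regret in both models up to absolute
constants.
\end{itemize}
The optimal long-run regrets per round have the orders shown below. Constants in
the first row depend on the condition number.
\begin{center}
\begin{tabular}{lccc}
\hline
& weighted sum & \multicolumn{2}{c}{each objective}\\
& (either model) & without replay & with replay\\
\hline
strongly convex & $e$ & $e+2^{-\Theta(K)}\sqrt e$ & $e$\\
convex, $e\le K^{-2}$ & $(e/K)^{2/3}$ &
$\min\{1,(e/K)^{1/3}\sigma^{-1/2}\}$ & $(e/K)^{2/3}$\\
\hline
\end{tabular}
\end{center}

\section{Related work}

For one objective, dynamic regret has been bounded by the path length of the
comparator \cite{Zinkevich}, by the variation of the function values \cite{BGZ},
and, under strong convexity and smoothness, by the squared path length
\cite{Zhang}. Kamijima, Marumo and Takeda \cite{KMT} analyze accelerated tracking
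without strong convexity. Such results apply to the weighted sum, and we include
the first column of the table only as a baseline. For individual objectives,
standard bounds on the tracking distance \cite{Simonetto} give regret
$O(1+\sqrt e\,T)$ under strong convexity with $K$ fixed. Apart from
\eqref{eq:claim}, we know of no stronger guarantee. Multi-objective
proximal-gradient methods \cite{Tanabe} and multi-objective online learning
\cite{Jiang} aim at being undominated, rather than at a prescribed point of the
Pareto front.

Our proofs borrow several ideas. Steering a cumulative vector towards a target
goes back to Blackwell \cite{Blackwell}, and our update is a form of the
exponential multiplier method \cite{TB}. The difficulty here is that the target
is never observed. We estimate it by multilevel Monte Carlo \cite{Giles}, which
has been used to remove the bias of approximate minimizers in \cite{BG,Asi}.
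Lemma~\ref{lem:stable} is an isolation argument of the kind used in smoothed
analysis \cite{BV} and for perturbed leaders \cite{SN}. Lemma~\ref{lem:chain} is a
moving version of the smoothed and randomly rotated hard functions of
\cite{NY,GN,WS}.

\section{Problem Formulation}

Let $X$ be the closed Euclidean unit ball of $\R^N$, and let $\Pi$ be the
projection onto it. Round $t\in[T]$ has objectives
$F_t=(\phi_{1,t},\dots,\phi_{n,t})$, where $n\ge2$. The whole sequence is fixed
before any random choice is made.

\begin{assume}[Problem Structure]\label{as:structure}
Each $\phi_{i,t}$ is convex and differentiable on $X$. Its gradient is
$1$-Lipschitz and has norm at most $1$ there.
\end{assume}

\begin{assume}[Slow Changes]\label{as:slow}
For some $e\in(0,1]$, we have $|\phi_{i,t+1}-\phi_{i,t}|\le e$ on $X$ for all
$i$ and $t$.
\end{assume}

The algorithm is given priorities $\alpha$ in the unit simplex. We write
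\[
\phi_t=\ip\alpha{F_t},\qquad \xo t\in\operatorname*{argmin}_X\phi_t,\qquad
y_t=F_t(\xo t).
\]
If the Pareto front has a flat piece normal to $\alpha$, an arbitrarily small
change in the data can move $y_t$ by a constant. We use one of two conditions to
control this.

\begin{assume}[Strong Convexity]\label{as:sc}
Each $\phi_{i,t}$ is $\mu$-strongly convex on $X$, where $0<\mu\le1/20$.
\end{assume}

\begin{assume}[Perturbed Priorities]\label{as:noise}
For some $\alpha^0$ in the simplex and some $\sigma\in(0,1/n]$, we have
$\alpha=a/\|a\|_1$, where the $a_i$ are independent and uniform on
$[\alpha_i^0,\alpha_i^0+\sigma]$.
\end{assume}

The letters $c,C$ denote positive absolute constants, and $C_\mu$ depends only on
$\mu$. Their values may change between occurrences. Upper bounds hold in every
dimension. A lower bound means that, for all sufficiently large $N$, each
algorithm of the stated kind has an instance on which the bound holds.

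\section{The Algorithm and Preliminaries}

A \emph{call to round $s$} at a point $x\in X$ returns the values and gradients
of $\phi_{1,s},\dots,\phi_{n,s}$ at $x$.

\begin{assume}[Processing Power]\label{as:budget}
In round $t$ the algorithm first commits to $x^t\in X$. It then makes at most $K$
calls to rounds $s\le t$, where $K\ge1$.
\end{assume}

Assumptions \ref{as:structure}, \ref{as:slow} and \ref{as:budget} are in force
throughout. An algorithm is \emph{streaming} if it uses no replay, so that always
$s=t$. Performance is measured in two ways.
\begin{enumerate}
\item[$(A)$] The weighted regret is $\Reg=\sum_t[\phi_t(x^t)-\phi_t(\xo t)]$.
\item[$(B)$] The regret of objective $i$ and the tradeoff regret are
\[
\Reg_i=\sum_t[\phi_{i,t}(x^t)-\phi_{i,t}(\xo t)],\qquad
\TReg=\max_i\E(\Reg_i)_+ .
\]
\end{enumerate}
Expectations are over the algorithm's randomness and, under
Assumption~\ref{as:noise}, over $\alpha$. Since $\sum_i\alpha_i\Reg_i=\Reg\ge0$,
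we have $\E\,\Reg\le\TReg\le\E\max_i\Reg_i$.

Our algorithm keeps a ledger of what it believes each objective is owed. It
corrects the ledger by \emph{audits}, which solve randomly chosen past rounds more
accurately. Its decisions minimize a smoothed maximum of the debts, given by
\[
\Phi(q)=\frac1\eta\ln\sum_{i=1}^n\exp(\eta q_i),\qquad 0<\eta\le1 .
\]
The gradient of $\Phi$ lies in the simplex, $\Phi(q)\ge\max_iq_i$, and the
divergence $D(q',q)=\Phi(q')-\Phi(q)-\ip{\nabla\Phi(q)}{q'-q}$ obeys the standard
bounds
\begin{equation}\label{eq:breg}
\frac1{2\eta}\|\nabla\Phi(q')-\nabla\Phi(q)\|_1^2\le D(q',q)
\le\frac\eta2\|q'-q\|_\infty^2 .
\end{equation}

Divide the rounds into blocks of length $B$, numbered $-1,0,1,\dots,J$, and a
remainder of fewer than $B$ rounds. Outside blocks $1,\dots,J$ we play $0$. Let
$G_k$ be the vector of objectives in the last round of block $k-2$. Then
\begin{equation}\label{eq:snap}
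\|F_t(x)-G_k(x)\|_\infty\le2Be\qquad\text{for $t$ in block $k$ and $x\in X$.}
\end{equation}
Let $u_k\in X$ be an approximate minimizer of $\ip\alpha{G_k}$. For $t$ in block
$k$, let $u_t^1,\dots,u_t^L\in X$ be increasingly accurate approximate minimizers
of $\phi_t$. These points are specified in Section~\ref{sec:main}, and they depend
only on $\alpha$ and the objectives. Put
\[
y_t^0=G_k(u_k),\qquad y_t^l=F_t(u_t^l),\qquad d_t^l=y_t^l-y_t^{l-1}
\qquad(1\le l\le L).
\]
Only a few of the $d_t^l$ are ever computed. For each level $l$, group the blocks
$1,2,\dots$ into \emph{periods} of $m_l$ blocks, where $m_l$ divides $m_{l+1}$.

\begin{algorithm}[ht]
\caption{Audited Multi-Objective Descent}\label{alg}
\textbf{Audits.} For every level $l$ and each of its periods:
\begin{enumerate}
\item Draw a round $\tau$ of the period, uniformly and independently.
\item Compute $d_\tau^l$ during the next period, and book the amount
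$m_ld_\tau^l$ when that period ends.
\end{enumerate}
\textbf{Decisions.} For $k=1,\dots,J$, during block $k-1$:
\begin{enumerate}
\item Compute $u_k$ and $G_k(u_k)$.
\item Set $Q_k=\sum_{j<k}G_j(x_j)-\sum_{j\le k}G_j(u_j)
-(\text{total booked before block }k-1)$.
\item Compute an approximate minimizer $x_k\in X$ of
$\Psi_k(x)=\Phi(Q_k+G_k(x))$, and $G_k(x_k)$.
\end{enumerate}
Play $x_k$ throughout block $k$.
\end{algorithm}

If an audit of level $l$ costs $r_l$ calls, it suffices to reserve
$A\ge\sum_lr_l/m_l$ calls per block for audits. Indeed, allot the reserved calls
level by level. The lower levels leave at least
$m_l(A-\sum_{l'<l}r_{l'}/m_{l'})\ge r_l$ calls free in each period of level $l$.

The function $\Psi_k$ is convex, and its gradient is $2$-Lipschitz by
\eqref{eq:breg}. Under Assumption~\ref{as:sc} it is $\mu$-strongly convex, because
$\Phi(q+s\mathbf1)=\Phi(q)+s$. Let $x_k^\circ$ minimize it over $X$, and put
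\[
\varepsilon_k=\Psi_k(x_k)-\Psi_k(x_k^\circ),\qquad
q_k=Q_k+G_k(x_k^\circ),\qquad\lambda_k=\nabla\Phi(q_k).
\]
By first-order optimality, $x_k^\circ$ also minimizes $\ip{\lambda_k}{G_k}$ over
$X$.

The next lemma explains why the algorithm works: at every level except the last,
the estimation error enters the regret only through its square.

\begin{lem}\label{lem:ledger}
Let $s_0\ge\dots\ge s_L\ge0$ satisfy $\sum_t\E\|y_t^l-y_t\|_\infty^2\le Ts_l^2$,
where $t$ runs over blocks $1,\dots,J$. Put $\Sigma=2\sum_{l=1}^Lm_ls_{l-1}$. Then
Algorithm~\ref{alg} satisfies
\begin{align*}
\E\max_i\Reg_i\le{}&6B+\frac{2B\ln n}\eta+T\bigl(4Be+s_L+24\eta\Sigma^2\bigr)\\
&+B\,\E\Bigl[4\sum_{k=1}^J\varepsilon_k
-\frac1{6\eta}\sum_{k=2}^J\|\lambda_k-\lambda_{k-1}\|_1^2\Bigr].
\end{align*}
\end{lem}

\begin{proof}
\emph{Errors in the ledger.} Let $\bar y_k$ be the average of $y_t^L$ over block
$k$. Given $\alpha$, an amount booked at level $l$ has mean $B^{-1}\sum_td_t^l$,
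where the sum is over the audited period. Let $M_k$ be the sum of the amounts
included in $Q_k$, minus their means. Put $M_0=0$ and $\Delta M_k=M_k-M_{k-1}$.
Let $\xi_k$ be the sum of $B^{-1}d_t^l$ over all pairs $(t,l)$ such that $t$ lies
in blocks $1,\dots,k$ and its level-$l$ period is not yet included in $Q_k$.
Define
\[
R_k=\sum_{j\le k}(G_j(x_j)-\bar y_j)-M_k,\qquad R_k^-=R_{k-1}-\Delta M_k .
\]
Since $y_t^L=y_t^0+\sum_ld_t^l$, we have
\begin{equation}\label{eq:book}
Q_k+G_k(x_k)=R_k+\xi_k,\qquad R_k-R_k^-=G_k(x_k)-\bar y_k .
\end{equation}
Note that $\sum_t\E\|d_t^l\|_\infty^2\le T(2s_{l-1})^2$. The level-$l$ part of
$\xi_k$ involves only the last $2m_l+1\le3m_l$ blocks. The level-$l$ part of
$\Delta M_k$ is at most one centered amount. Its second moment is at most $4m_l^2$
times the average of $\E\|d_t^l\|_\infty^2$ over the audited period. Jensen's and
Minkowski's inequalities therefore give
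\begin{equation}\label{eq:moments}
\sum_k\E\|\xi_k\|_\infty^2\le9\Sigma^2T/B,\qquad
\sum_k\E\|\Delta M_k\|_\infty^2\le4\Sigma^2T/B .
\end{equation}
The vectors $R_{k-1}$ and $M_{k-1}$ depend only on $\alpha$ and the draws included
in $Q_{k-1}$. Given these, $\Delta M_k$ has mean zero. By \eqref{eq:breg},
\begin{equation}\label{eq:mart}
\E[\Phi(R_k^-)-\Phi(R_{k-1})]\le\tfrac\eta2\E\|\Delta M_k\|_\infty^2,\qquad
\E[\Phi(M_k)-\Phi(M_{k-1})]\le\tfrac\eta2\E\|\Delta M_k\|_\infty^2 .
\end{equation}

\emph{One block.} Let $\bar u$ be the average of $u_t^L$ over block $k$. Convexity
and \eqref{eq:snap} give $G_k(\bar u)\le\bar y_k+2Be\mathbf1$ coordinatewise.
Hence
\begin{equation}\label{eq:feas}
\ip{\lambda_k}{G_k(x_k^\circ)-\bar y_k}\le2Be .
\end{equation}
By \eqref{eq:book}, $\varepsilon_k=\varepsilon_k'+\varepsilon_k''$, where
\[
\varepsilon_k'=\ip{\lambda_k}{G_k(x_k)-G_k(x_k^\circ)}\ge0,\qquad
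\varepsilon_k''=D(R_k+\xi_k,q_k)\ge0 .
\]
The three-point identity and \eqref{eq:breg} give
\begin{equation}\label{eq:three}
\begin{aligned}
D(R_k,q_k)&=\varepsilon_k''+D(R_k,R_k+\xi_k)
-\ip{\nabla\Phi(R_k+\xi_k)-\lambda_k}{\xi_k}\\
&\le\varepsilon_k''+\tfrac\eta2\|\xi_k\|_\infty^2
+\sqrt{2\eta\varepsilon_k''}\,\|\xi_k\|_\infty
\le2\varepsilon_k''+\eta\|\xi_k\|_\infty^2 .
\end{aligned}
\end{equation}
Expanding $\Phi$ around $q_k$ and using \eqref{eq:feas} and \eqref{eq:three}, we
obtain
\begin{equation}\label{eq:step}
\begin{aligned}
\Phi(R_k)-\Phi(R_k^-)
&=\ip{\lambda_k}{G_k(x_k)-\bar y_k}+D(R_k,q_k)-D(R_k^-,q_k)\\
&\le2Be+2\varepsilon_k+\eta\|\xi_k\|_\infty^2-D(R_k^-,q_k).
\end{aligned}
\end{equation}
For $k\ge2$, pass from $\lambda_k$ to $\lambda_{k-1}$ through $\nabla\Phi(R_k^-)$
and $\nabla\Phi(R_{k-1})$. By \eqref{eq:breg} and \eqref{eq:three},
\begin{equation}\label{eq:lambda}
\frac1{6\eta}\|\lambda_k-\lambda_{k-1}\|_1^2\le D(R_k^-,q_k)
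+\tfrac\eta2\|\Delta M_k\|_\infty^2+2\varepsilon_{k-1}
+\eta\|\xi_{k-1}\|_\infty^2 .
\end{equation}

\emph{Summation.} Add \eqref{eq:mart}, \eqref{eq:step} and \eqref{eq:lambda} over
$k$, and use \eqref{eq:moments} and $\Phi(0)=\eta^{-1}\ln n$. This yields
\[
\E[\Phi(R_J)+\Phi(M_J)]\le\frac{2\ln n}\eta+2eT+\frac{24\eta\Sigma^2T}B
+\E\Bigl[4\sum_k\varepsilon_k
-\frac1{6\eta}\sum_{k\ge2}\|\lambda_k-\lambda_{k-1}\|_1^2\Bigr].
\]
At most $3B$ rounds lie outside blocks $1,\dots,J$, and each costs at most $2$.
By \eqref{eq:snap},
\[
\Reg_i\le6B+2BeT+\sum_t\|y_t^L-y_t\|_\infty+B(R_J+M_J)_i .
\]
The sum has expectation at most $Ts_L$, and
$(R_J+M_J)_i\le\Phi(R_J)+\Phi(M_J)$.
\end{proof}

We use two standard solvers. The second is the accelerated method of \cite{AT},
with the function allowed to change between steps.

\begin{lem}\label{lem:solvers}
\begin{enumerate}
\item[a)] Let $f$ be $\mu$-strongly convex with $2$-Lipschitz gradient on $X$, and
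let $x^*$ be its minimizer. From any $x\in X$, $r$ projected gradient steps of
size $1/2$ reach a point $x'$ with
\[
f(x')-f(x^*)+\|x'-x^*\|^2\le(1-\mu/2)^r\|x-x^*\|^2 .
\]
\item[b)] Let $f_1,f_2,\dots$ be convex with $1$-Lipschitz gradients on $X$. There
is a method that uses one gradient of $f_j$ in step $j$ and whose $r$th iterate
satisfies, for every $r$,
\[
f_r(x_r)-\min_Xf_r\le\frac2{r^2}+2\sum_{j=2}^r\max_X|f_j-f_{j-1}| .
\]
\end{enumerate}
\end{lem}

\begin{proof}
a) One step $x^+$ minimizes $\ip{\nabla f(x)}{\cdot}+\|\cdot-x\|^2$ over $X$. Thus
\[
f(x^+)\le f(x)+\ip{\nabla f(x)}{x^*-x}+\|x^*-x\|^2-\|x^*-x^+\|^2 .
\]
Apply strong convexity and iterate.

b) Let $A_j=j(j+1)/4$ and $x_0=z_0=0$, and put
\[
w_j=\frac{A_{j-1}x_{j-1}+\frac j2z_{j-1}}{A_j},\quad
z_j=\Pi\bigl(z_{j-1}-\tfrac j2\nabla f_j(w_j)\bigr),\quad
x_j=\frac{A_{j-1}x_{j-1}+\frac j2z_j}{A_j}.
\]
For $u\in X$, smoothness and convexity at $w_j$, together with $(j/2)^2\le A_j$,
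give
\begin{align*}
A_jf_j(x_j)-A_{j-1}f_j(x_{j-1})-\tfrac j2f_j(u)
&\le\tfrac j2\ip{\nabla f_j(w_j)}{z_j-u}+\tfrac12\|z_j-z_{j-1}\|^2\\
&\le\tfrac12\|u-z_{j-1}\|^2-\tfrac12\|u-z_j\|^2 .
\end{align*}
Sum over $j$. Replacing $f_j(x_{j-1})$ by $f_{j-1}(x_{j-1})$ costs at most
$A_r\sum_j\max_X|f_j-f_{j-1}|$, and so does replacing $f_j(u)$ by $f_r(u)$.
Divide by $A_r$.
\end{proof}

\section{Main Results}\label{sec:main}

We treat two cases:
\begin{enumerate}
\item[i)] strongly convex objectives with fixed priorities, and
\item[ii)] convex objectives with perturbed priorities.
\end{enumerate}
Two observations serve both. First, let $x^{T+1}$ be the decision that would follow
round $T$. By telescoping,
$\sum_t[\phi_{i,t}(x^t)-\phi_{i,t}(x^{t+1})]\le2+2eT$, and so
\begin{equation}\label{eq:shift}
\Reg_i\le2+2eT+\sum_t[\phi_{i,t}(x^{t+1})-\phi_{i,t}(\xo t)] .
\end{equation}
Second, write $x=(z,w)\in\R\times\R^{N-1}$ and consider instances of the form
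\begin{equation}\label{eq:form}
\phi_{1,t}=\frac{\psi_t+z}{10},\qquad\phi_{2,t}=\frac{\psi_t-z}{10},\qquad
\phi_{i,t}=\frac{\psi_t}{10}\quad(i\ge3).
\end{equation}
Put $\theta=\alpha_1-\alpha_2$ and $Z=\sum_t(z^t-z^{\mathrm{opt},t})$. Since
$\xo t$ minimizes $\psi_t+\theta z$, we have $10\Reg_1\ge(1-\theta)Z$ and
$10\Reg_2\ge-(1+\theta)Z$. If $|\theta|\le1/2$, it follows that
\begin{equation}\label{eq:Z}
(\Reg_1)_++(\Reg_2)_+\ge|Z|/20 .
\end{equation}

Case i) is settled by the following theorem.

\begin{thm}\label{thm:sc}
Suppose that Assumption~\ref{as:sc} holds.
\begin{enumerate}
\item[a)] For every $\alpha$, Algorithm~\ref{alg} can be run with one call per
round, and without knowing $e$, so that
\[
\E\max_i\Reg_i\le C_\mu(\ln n+eT).
\]
\item[b)] Let $\alpha_1=\alpha_2$. Every algorithm obeys the lower bound
$\E\,\Reg\ge c\,eT$. Every streaming algorithm and every deterministic algorithm
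obeys the lower bound
\[
\TReg\ge c^K\sqrt e\,T .
\]
\item[c)] For every $\alpha$, projected gradient descent on $\phi_t$ has
$\Reg\le C_\mu(1+eT)$ and
$\TReg\le C_\mu\bigl(1+eT+(1-\mu/2)^{K/2}\sqrt e\,T\bigr)$.
\end{enumerate}
\end{thm}

\begin{proof}
If $f,f'$ are $\mu$-strongly convex with minimizers $x,x'$ over $X$, then
\begin{equation}\label{eq:move}
\mu\|x-x'\|^2\le(f-f')(x')-(f-f')(x).
\end{equation}

a) Let $\vartheta=\mu^2/96$, and let $r$ be the least integer with
$(1-\mu/2)^r\le\vartheta$. Call $r$ projected gradient steps a \emph{sweep}. A
sweep divides the distance to the minimizer by at least $4$. Starting from
$u_0=x_0=0$, obtain $u_k$ by one sweep from $u_{k-1}$, and $x_k$ by one sweep from
$x_{k-1}$. For $t$ in block $k$, obtain $u_t^l$ by $l$ sweeps on $\phi_t$ from
$u_k$. Take
\[
\eta=1,\qquad m_l=2^l,\qquad L=\lceil\log_2(2T)\rceil,\qquad B=4r+4 .
\]
The decisions need $2r+2$ calls per block. The audits need
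$\sum_l(lr+2)2^{-l}\le2r+2$. So one call per round suffices.

By \eqref{eq:move}, the minimizer of $\ip\alpha{G_k}$ moves by at most
$\sqrt{2Be/\mu}$ between blocks. It is within $\sqrt{4Be/\mu}$ of $\xo t$ for $t$
in block $k$. By induction, $\|u_k-\xo t\|\le C_\mu(4^{-k}+\sqrt e)$. Using
\eqref{eq:snap} for $l=0$, we get
\[
\|y_t^l-y_t\|_\infty\le C_\mu4^{-l}(4^{-k}+\sqrt e)\qquad(0\le l\le L).
\]
We may therefore take $s_l=C_\mu4^{-l}\sqrt{e+1/T}$. Then
$T(s_L+\Sigma^2)\le C_\mu(1+eT)$.

It remains to bound the $\varepsilon_k$. Apply \eqref{eq:move} to
$\ip{\lambda_k}{G_k}$ and $\ip{\lambda_{k-1}}{G_{k-1}}$. For
$h_k=\|x_k^\circ-x_{k-1}^\circ\|$ this gives
$\mu h_k^2\le\|\lambda_k-\lambda_{k-1}\|_1h_k+2Be$, and hence
\[
h_k^2\le\mu^{-2}\|\lambda_k-\lambda_{k-1}\|_1^2+4Be/\mu .
\]
The numbers $P_k=\|x_{k-1}-x_k^\circ\|^2$ satisfy $P_1\le1$ and
$P_k\le2\vartheta P_{k-1}+2h_k^2$. Thus $\sum_kP_k\le2+4\sum_{k\ge2}h_k^2$. Since
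$\varepsilon_k\le\vartheta P_k$ and $16\vartheta/\mu^2=1/6$,
\[
4\sum_k\varepsilon_k\le1+eT+\frac16\sum_{k\ge2}\|\lambda_k-\lambda_{k-1}\|_1^2 .
\]
Lemma~\ref{lem:ledger} now gives a).

b) We hide a small shift in the $z$ direction at the bottom of a sequence of
nested wells. Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and
to $0$ on $[1,\infty)$. Choose an absolute constant $\kappa\in(0,1/4]$ such that,
for $\|v\|\le1$ and in every dimension, the Hessian of
$u\mapsto\kappa\chi(\|u\|^2)\ip vu$ has operator norm at most $1/2$.

Independently for each round $t$, draw independent uniform unit vectors
$v_0,\dots,v_{2K-1}$ in the hyperplane $z=0$. Let $v_{2K}=(\delta_t,0)$, where
$\delta_t\in\{-1,0,1\}$ is chosen below. Put $\rho_j=(\kappa/2)^j\sqrt e$,
$o_0=0$ and $o_{j+1}=o_j+\kappa\rho_jv_j$. Use \eqref{eq:form} with
\[
\psi_t(x)=\frac12\|x\|^2-\sum_{j=0}^{2K}\kappa\rho_j\,
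\chi\Bigl(\frac{\|x-o_j\|^2}{\rho_j^2}\Bigr)\ip{v_j}{x-o_j}.
\]
Let $U_j$ be the closed ball with center $o_j$ and radius $\rho_j$. Term $j$
vanishes outside $U_j$. It is affine on the concentric ball of half the radius,
whose interior contains $U_{j+1}$. At each point, therefore, at most one term of
the sum has a nonzero Hessian, and
$\frac12I\preceq\nabla^2\psi_t\preceq\frac32I$. Also
$|\psi_t(x)-\frac12\|x\|^2|\le\kappa\sum_j\rho_j^2\le e/2$. The gradient vanishes
at $o_{2K+1}\in U_1\subset X$. So Assumptions \ref{as:structure}--\ref{as:sc} hold
and, as $\theta=0$,
\[
\xo t=o_{2K+1},\qquad z^{\mathrm{opt},t}=\delta_t\zeta,\qquad
\zeta=\kappa(\kappa/2)^{2K}\sqrt e .
\]

For the first claim take all $\delta_t=0$. We have
$\ip{v_0}{\xo t}\ge\kappa\sqrt e/2$. The decision $x^t$ is independent of the
vector $v_0$ of round $t$, so $\ip{v_0}{x^t}\le0$ with probability at least $1/2$.
Strong convexity gives $\E\,\Reg\ge c\,eT$.

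For the second claim, simulate the algorithm as follows. Answer its $j$th call to
round $t$ using only the terms of the sum with index below $\min\{j,2K\}$. This
simulation does not involve the $\delta_t$. For $j\le2K$, the point $x$ of that
call and the center $o_{j-1}$ are determined without $v_{j-1}$. If $x\in U_j$, the
angle between $v_{j-1}$ and $x-o_{j-1}$ is at most $\pi/6$. The probability of
this is exponentially small in $N$. Hence, for $N\ge C\ln(2KT)$, the following
event $\mathcal G$ has probability at least $1/2$: for all $t$ and $j\le2K$, the
$j$th call to round $t$, if made, misses $U_j$. On $\mathcal G$ all simulated
answers are correct, provided that $\delta_t=0$ for every round that receives more
than $2K$ calls.

If the algorithm is streaming, there are no such rounds. Let all $\delta_t$ equal
one independent uniform sign. On $\mathcal G$ the decisions do not depend on this
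sign, so $\E|Z|\ge\zeta T/2$.

If the algorithm is deterministic, fix vectors for which $\mathcal G$ holds. At
least $T/2$ rounds receive at most $2K$ calls in the simulation. Give these rounds
a common sign, and put $\delta_t=0$ for the others. Both signs lead to the same
decisions, so one of them gives $|Z|\ge\zeta T/2$.

In both cases \eqref{eq:Z} yields an instance with $\TReg\ge\zeta T/80$.

c) Take $K$ steps per round. By \eqref{eq:move},
$\|\xo{t+1}-\xo t\|\le\sqrt{2e/\mu}$. Lemma~\ref{lem:solvers}a) and induction give
$\|x^t-\xo t\|\le C_\mu((1-\mu/2)^{t/2}+\sqrt e)$. The same lemma gives
\[
\|x^{t+1}-\xo t\|\le(1-\mu/2)^{K/2}\|x^t-\xo t\|,\qquad
\phi_t(x^{t+1})-\phi_t(\xo t)\le\|x^t-\xo t\|^2 .
\]
Insert these in \eqref{eq:shift} and in its $\alpha$-weighted average,
respectively.
\end{proof}

\begin{cor}
For fixed $\mu$ and small $e$, a streaming algorithm can guarantee
$\TReg=O(1+eT)$ for all $T$ if and only if its budget is at least of order
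$\ln(1/e)$. For fixed $K$, the bound \eqref{eq:claim} fails for every streaming
algorithm started in $X$, including the algorithm of \cite{SM}.
\end{cor}

\begin{proof}
The first statement follows from parts b) and c). For the second, take $n=2$ and
$\alpha=(\frac12,\frac12)$ in b). There $W_T\le4eT$, so the right side of
\eqref{eq:claim} is at most $C(1+eT)$. This is below $c^K\sqrt e\,T$ for small $e$
and large $T$. The instances are smooth, strongly convex and slowly changing on all
of $\R^N$, and the proof does not need calls or decisions to lie in $X$. It thus
covers the unconstrained setting of \cite{SM}, with zero non-smooth terms. An
initial point computed from $F_1$ does not help, since we may take $\delta_1=0$.
\end{proof}

For case ii), put
\[
\gamma=\min\{K^{-2},(e/K)^{2/3}\}.
\]

\begin{thm}\label{thm:cvx}
Suppose that Assumption~\ref{as:noise} holds and $T\ge1/e$. The upper bounds below
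hold for every $\alpha^0$, and the lower bounds whenever $\alpha_1^0=\alpha_2^0$.
\begin{enumerate}
\item[a)] With $L=\lceil\log_2\frac{4n}{\sigma(e+\gamma)}\rceil$,
Algorithm~\ref{alg} can be run so that
\[
\E\max_i\Reg_i\le C(e+\gamma)\Bigl(T+\frac{nL^6}{\sigma e}\Bigr).
\]
Every algorithm obeys the lower bound $\E\,\Reg\ge c(e+\gamma)T$.
\item[b)] Some streaming algorithm has $\Reg\le C(e+\gamma)T$ and
\[
\TReg\le C\,T\min\bigl\{1,\ e+\sqrt{\gamma/\sigma}\bigr\}.
\]
Every streaming algorithm obeys the lower bound
$\TReg\ge c\,T\min\{1,e+\sqrt{\gamma/\sigma}\}$.
\end{enumerate}
\end{thm}

The proof rests on two technical lemmas. The first replaces strong convexity. Let
$\omega_{i,t}(g)$ be the oscillation of $\phi_{i,t}$ on the set
$\{x\in X:\phi_t(x)\le\min_X\phi_t+g\}$.

\begin{lem}\label{lem:stable}
Under Assumption~\ref{as:noise}, $\Pr[\omega_{i,t}(g)>s]\le64g/(\sigma s^2)$ for
all $g,s>0$. Consequently, with $A=64ng/\sigma$,
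\[
\E\,\omega_{i,t}(g)\le16\sqrt{g/\sigma},\qquad
\E\max_i\omega_{i,t}(g)^2\le A\bigl(1+\ln_+(4/A)\bigr).
\]
\end{lem}

\begin{proof}
Fix $a_j$ for $j\ne i$. For every real $a_i$, let $Y(a_i)$ be the value of
$\phi_{i,t}$ at some minimizer of $\ip a{F_t}$ over $X$. Comparing two minimizers
shows that $Y$ is nonincreasing, and its range has length at most $2$. A point $x$
of the set above minimizes $\ip a{F_t}$ to within $2g$, since $\|a\|_1\le2$.
Comparing it with the minimizers for $a_i\pm h$, where $h>0$, gives
\[
Y(a_i+h)-2g/h\le\phi_{i,t}(x)\le Y(a_i-h)+2g/h .
\]
The integral of $Y(\cdot-h)-Y(\cdot+h)$ over $\R$ is at most $4h$. Its expectation
is therefore at most $4h/\sigma$. Markov's inequality with $h=8g/s$ gives the tail
bound. The other bounds follow by integration, using a union bound and
$\omega_{i,t}\le2$ for the last one.
\end{proof}

The second lemma gives a drifting function whose near-minimizers stay out of
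reach.

\begin{lem}\label{lem:chain}
Let $p\ge8\gamma^{-1/2}$ be an even integer, and let $g=1/(32p^2)$. For large $N$
there are random convex functions $f_1,\dots,f_T\ge0$ on $\R^{N-1}$ with the
following properties.
\begin{enumerate}
\item[a)] The gradient $\nabla f_t$ is $1$-Lipschitz, $\|\nabla f_t\|^2\le g$, and
$|f_{t+1}-f_t|\le e$. Each $f_t$ vanishes at a point of norm at most $1/2$.
\item[b)] Let any algorithm with budget $K$ run on $(f_t)$ in the unit ball. With
probability at least $1/2$, for all $t$, we have $f_t\ge g$ at the decision of
round $t$ and at every point called during round $t$. If $p\ge2KT$, then on the
same event $f_t\ge g$ at every point ever called.
\end{enumerate}
\end{lem}

\begin{proof}
Note that $p\ge8K$ and $p^3\ge K/e$. Let $\nu=p^{-3/2}/4$, and let
$(v_j)_{-p\le j\le4KT+p}$ be a uniformly random orthonormal family. Define heights
and affine functions by
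\[
h_{j,t}=2\nu\max\{-1,\ p-|j-4Kt|\},\qquad\ell_{j,t}(w)=\ip{v_j}w+h_{j,t},
\]
and put
\[
f_t(w)=\nu\max\Bigl\{\sum_j\pi_j\ell_{j,t}(w)-\frac\nu2\|\pi\|^2:\
\pi\ge0,\ \sum_j\pi_j\le1\Bigr\}.
\]
The maximizer $\pi$ is the projection of $(\ell_{j,t}(w)/\nu)_j$ onto the
constraint set, and $\nabla f_t=\nu\sum_j\pi_jv_j$. So the gradient is
$1$-Lipschitz, with squared norm at most $\nu^2\le g$. Next,
$|f_{t+1}-f_t|\le8K\nu^2\le e$. Finally, $f_t$ vanishes at
$-\sum_j(h_{j,t})_+v_j$, whose squared norm is at most $4\nu^2p^3=1/4$. This
proves a).

The maximizer has the form $\pi_j=(\ell_{j,t}(w)-\tau)_+/\nu$ with $\tau\ge0$.
Since all its entries are at most $1$,
\begin{equation}\label{eq:support}
\pi_j=0\quad\text{whenever}\quad
\ell_{j,t}(w)\le\max\bigl\{0,\ \max_{j'}\ell_{j',t}(w)-\nu\bigr\}.
\end{equation}

Simulate the algorithm as follows. At a call to round $s$, reveal the unrevealed
indices of greatest height $h_{j,s}$, provided that this height is nonnegative.
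There are at most two of them. Then answer with $\pi$ restricted to the revealed
indices. Given the history, each unrevealed $v_j$ is uniform on the unit sphere
orthogonal to the revealed vectors. The numbers of indices and of calls do not
depend on $N$. So, for large $N$, with probability at least $1/2$, every decision
and every called point $w$ satisfies $|\ip{v_j}w|\le\nu/2$ for all $j$ that are
unrevealed when $w$ is chosen.

Assume this event. An index that stays unrevealed after a call either has height
$-2\nu$, or lies at least $2\nu$ below an index revealed by that call. By
\eqref{eq:support} it has $\pi_j=0$. Hence all simulated answers are correct.

Consider the $p+1$ indices with $|j-4Kt|\le p/2$. They can be revealed only by
calls to rounds $s\ge t-3p/(8K)$, and such calls cannot be made before round $s$.
By the end of round $t$, at most $2K(3p/(8K)+1)\le p$ of them are revealed. One of
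them therefore remains, and it has $h_{j,t}\ge p\nu$. Putting all the weight of
$\pi$ on this index gives $f_t(w)\ge\nu(p\nu-\nu)\ge g$ for each $w$ chosen in
round $t$. If $p\ge2KT$, at most $p$ indices are ever revealed, and the same bound
holds at all times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cvx}]
Put $\epsilon=e+\gamma$, $B_0=\lceil(eK^2)^{-1/3}\rceil$ and $r=KB_0$. Then
$r^{-2}\le\gamma$ and $B_0e\le\epsilon$. All solves below use
Lemma~\ref{lem:solvers}b).

\emph{Upper bound in a).} Compute $u_k$ by $r$ steps on $\ip\alpha{G_k}$, and
$x_k$ by $r$ steps on $\Psi_k/2$, so that $\varepsilon_k\le4\gamma$. Define $u_t^l$
by $2^lr$ steps on $\phi_t$. Take
\[
m_l=L2^l,\qquad B=6B_0,\qquad\eta=\sigma/(nL^5).
\]
An audit costs at most $2^lr+2\le2^{l+1}r$ calls. A block thus needs at most
$2(r+1)+2r\le KB$ calls.

The point $u_t^l$ minimizes $\phi_t$ to within $2\gamma4^{-l}$. By
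\eqref{eq:snap}, $u_k$ minimizes it to within $2\gamma+4Be\le26\epsilon$, and
$\|y_t^0-F_t(u_k)\|_\infty\le12\epsilon$. Apply Lemma~\ref{lem:stable} with
$g=26\epsilon4^{-l}$. Since $1/\epsilon\le2^L$, the logarithm there is $O(L)$. We
may therefore take $s_l^2=CnL\epsilon4^{-l}/\sigma$. The choice of $L$ gives
$s_L\le C\epsilon$. Also $\Sigma=4L^2s_0$, so $\eta\Sigma^2\le C\epsilon$.
Finally, $B\le6\epsilon/e$ and $\ln n\le L$. The claim follows from
Lemma~\ref{lem:ledger}.

\emph{Upper bounds in b).} The bound $\TReg\le2T$ always holds. If $eK^2\ge1$, let
$x^{t+1}$ be the result of $K$ steps on $\phi_t$. It minimizes $\phi_t$ to within
$2\gamma$. Both claims follow from \eqref{eq:shift}, Lemma~\ref{lem:stable} and
$eT\ge1$.

If $eK^2<1$, then $e\le\gamma$. In each block of $B_0$ rounds, run $r$ steps, each
on the current weighted sum. Play the result throughout the next block. After the
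first block, $x^t$ minimizes $\phi_t$ to within $2\gamma+4B_0e\le10\gamma$. The
first block costs at most $2B_0\le4\gamma T$. Apply Lemma~\ref{lem:stable} again.

\emph{Lower bound in a).} Take $p=8\lceil\gamma^{-1/2}\rceil$ in
Lemma~\ref{lem:chain}, so that $g\ge c\gamma$. If all objectives equal $f_t(w)$,
then $\E\,\Reg\ge gT/2$. If they all equal $\pm ez/2$, with an independent uniform
sign in each round, then $\E\,\Reg=eT/2$.

\emph{Lower bound in b).} In view of the previous step, it suffices to prove
$\TReg\ge cT\min\{1,\sqrt{g/\sigma}\}$, with the same $p$ and $g$. We put a
rippled floor under $f_t$, too low to be seen. Let $\beta=8\max\{\sigma,g\}\le4$,
let $\varphi$ be an independent uniform phase, and put
\[
b(z)=\frac g2+\frac g4\sin\Bigl(\sqrt{2\beta/g}\;z+\varphi\Bigr).
\]
Then $g/4\le b\le3g/4$, $|b'|\le\sqrt{\beta g/8}\le\beta/8$ and $|b''|\le\beta/2$.
Let $H(u)=u_+$ for $|u|\ge g/4$, and $H(u)=(u+g/4)^2/g$ otherwise. Use
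\eqref{eq:form} with
\[
\psi_t(z,w)=\frac\beta2z^2+b(z)+H\bigl(f_t(w)-b(z)\bigr).
\]
The map $(u,v)\mapsto v+H(u-v)$ is convex and nondecreasing in each variable.
Applying it to the convex functions $f_t+\frac\beta2z^2$ and $b+\frac\beta2z^2$
gives $\psi_t$, which is therefore convex. Its gradient has norm at most $6$ on
$X$, and Lipschitz constant at most
$\frac32\beta+1+\frac2g(g+\beta g/8)\le10$. Since $H$ is $1$-Lipschitz,
$|\psi_{t+1}-\psi_t|\le e$. So Assumptions \ref{as:structure} and \ref{as:slow}
hold.

Wherever $f_t\ge g$, the value and gradient of $\psi_t$ agree with those of
$\frac\beta2z^2+f_t(w)$. Run the streaming algorithm with this function in place
of $\psi_t$, and let $\mathcal G$ be the event of Lemma~\ref{lem:chain}b) for that
run. The event and the run are independent of $\varphi$. On $\mathcal G$ the run
coincides with the true one for every $\varphi$.

We have $|\theta|\le\sigma\le1/2$. The function $\psi_t+\theta z$ is at least
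$V(z)=\frac\beta2z^2+b(z)+\theta z$, with equality where $f_t=0$. The minimizer
$z^*$ of $V$ satisfies $|z^*|\le(\sigma+\beta/8)/\beta\le1/4$. By
Lemma~\ref{lem:chain}a), $z^{\mathrm{opt},t}=z^*$ for all $t$.

At $z^0=-\theta/\beta$ we have $V'(z^0)=b'(z^0)$. Given $\alpha$, this derivative
is at least $\frac12\sqrt{\beta g/8}$ with probability $1/3$, and at most
$-\frac12\sqrt{\beta g/8}$ with probability $1/3$. As $0<V''\le3\beta/2$, these
events imply $z^*\le z^0-\Delta$ and $z^*\ge z^0+\Delta$, respectively, where
\[
\Delta=\frac{\sqrt{\beta g/8}}{3\beta}
=\frac1{24}\min\bigl\{1,\sqrt{g/\sigma}\bigr\}.
\]
On $\mathcal G$, the average of $|Z|$ over $\varphi$ is thus at least
$2\Delta T/3$. Hence $\E|Z|\ge\Delta T/3$. The random instance is independent of
$\alpha$, so \eqref{eq:Z} yields a fixed instance with $\TReg\ge\Delta T/120$.
\end{proof}

The same construction shows that the perturbation cannot be dropped.

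\begin{cor}
For convex objectives and fixed priorities with $\alpha_1=\alpha_2$, every
algorithm, even with replay, obeys the lower bound $\TReg\ge cT$, however small
$e$ is.
\end{cor}

\begin{proof}
Repeat the last argument with $\sigma=0$ and an even
$p\ge\max\{8\gamma^{-1/2},2KT\}$. By the last sentence of Lemma~\ref{lem:chain},
no call sees the floor on $\mathcal G$. Here $\Delta=1/24$.
\end{proof}

\section{Conclusions}

A guarantee for a weighted sum does not automatically pass to its terms. An
algorithm that sees only current data can keep favoring one objective by the
square root of its optimization error, without being able to detect this. Random
audits of past rounds reveal the imbalance, and repaying it brings every objective
to the optimal long-run rate of the weighted sum. In the strongly convex case this
needs only $O(\log T)$ past rounds in storage at any time.

Several questions remain. The bases of the exponentials in
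Theorem~\ref{thm:sc}b) and c) do not match. We have not optimized the start-up term
in Theorem~\ref{thm:cvx}a). Our upper bounds also do not cover separate non-smooth
terms in the objectives, which the model of \cite{SM} allows.

\end{document}
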